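\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\title{Overlapping Region Merging: Sharp Limits of Provable Compression for Smooth KAN Splines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{fact}{Fact}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\maketitle

\begin{abstract}
Kolmogorov-Arnold Networks (KANs) can be compressed by deleting knots from their splines. The PolyKAN dynamic program does this optimally for one spline, provided that the result may be discontinuous. We determine how much of this guarantee survives when the result must again be a $C^{d-1}$ spline of degree $d$. For every $d\ge2$ we construct a spline on a uniform grid of $n$ knots for which the dynamic program keeps at most $d+1$ knots, whereas every smooth compression keeps $\Omega(n)$. We then find the exact repair. If every $2d+1$ consecutive merged regions admit a common polynomial approximation within $\epsilon$, then some smooth spline has error at most $\epsilon$, and $2d$ regions do not suffice. This also reduces the $2d^2$ knot intervals in Beatson's blending lemma to the optimal $2d$. A more general form of the theorem yields a $(1+\delta)$-approximation of the minimum number of knots, for one spline or a whole KAN layer, in time $N^{O(1/\delta)}$ on inputs of length $N$. This is best possible: for every $d\ge1$, exact compression of one spline is NP-hard, and time $F(\delta)N^{o(1/\delta)}$ would contradict the Exponential Time Hypothesis.
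\end{abstract}

\section{Introduction}

A Kolmogorov-Arnold Network \cite{liu} carries a learned spline on every edge, so its size is governed by the number of knots. Zhang's PolyKAN framework \cite{zhang} reduces this number by merging adjacent regions on which one polynomial is accurate enough. Its central algorithmic result is a dynamic program that finds the best merging for a single spline in polynomial time.

The polynomials on the merged regions are fitted independently and need not meet at the retained knots. KANs, however, store their edge functions in a smooth B-spline basis, usually a cubic one. It is therefore natural to ask whether the optimality theorem of \cite{zhang} can be improved to return a spline of the kind it was given. Smoothness couples each piece to its neighbors, and it is not evident that any local test can certify the global error.

This paper answers the question with three contributions. First, we prove two lower bounds. Smooth compression of one spline is NP-hard in every positive degree (Theorem~\ref{thm:hard}), and from degree two on, the count produced by region merging can be too small by a factor linear in the grid size (Theorem~\ref{thm:gap}). Second, we determine how much overlap makes local tests valid. Windows of $2d+1$ regions certify the global error with no loss at all (Theorem~\ref{thm:local}), and shorter windows do not (Theorem~\ref{thm:sharp}). Third, we use these windows to build an approximation scheme (Theorem~\ref{thm:ptas}) whose exponent matches our lower bound up to a constant factor.

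Thus, unless $\mathrm{P}=\mathrm{NP}$, the guarantee of \cite{zhang} extends to smooth splines with every approximation ratio greater than one, but not with ratio one.

\section{Background and Related Work}

\subsection{Kolmogorov-Arnold Networks and Spline Spaces}

A KAN layer computes $y_j=\sum_i s_{j,i}(x_i)$, where each $s_{j,i}$ is a spline. Fix a degree $d\ge1$. For a finite set $Y\subset\mathbb{R}$, the $C^{d-1}$ splines with knots in $Y$ form the space
\begin{equation}\label{eq:basis}
S(Y)=\operatorname{span}\{1,x,\dots,x^d,\ (x-y)_+^d : y\in Y\}.
\end{equation}
For an interval $J$, put $E_J(f,Y)=\min_{g\in S(Y)}\sup_J|f-g|$. We omit $J$ when it is the whole domain $[a,b]$. Endpoints are not counted as knots. We use two classical facts.

\begin{fact}[Schoenberg--Whitney \cite{sw}; see \cite{schumaker}, Chapter 4]\label{fact:sw}
Let $Y=\{y_1<\dots<y_p\}$ and $u_1<\dots<u_{p+d+1}$. The determinant of the basis \eqref{eq:basis}, with knots in increasing order, at the sites $u_i$ is nonnegative. It is nonzero if $u_i<y_i<u_{i+d+1}$ for all $i$. The latter assertion remains true if a knot $y$ that is not a site is listed twice, its second copy contributing $(x-y)_+^{d-1}$.
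\end{fact}

\begin{fact}[Euler Splines \cite{schoenberg}]\label{fact:euler}
Let $B$ be the centered cardinal B-spline of degree $d$, supported on $[-\frac{d+1}2,\frac{d+1}2]$. For some $\gamma>0$, the spline $e=\gamma\sum_{j\in\mathbb{Z}}(-1)^jB(\cdot-j)$ satisfies $|e|\le1$ and $e(i)=(-1)^i$ for $i\in\mathbb{Z}$. If $d\ge2$, then $\sum_{i\in\mathbb{Z}}B(i)\lambda^i=0$ for some $\lambda\in(-1,0)$.
\end{fact}

\subsection{Knot Removal}

Deleting knots within a tolerance is a standard task in geometric design. The strategy of Lyche and M{\o}rken \cite{lm} and recent methods such as \cite{fgm} control the error, but they do not compare the number of retained knots with the minimum. We know of no earlier hardness proof or approximation scheme for that minimum. The hardness sketch in \cite{zhang} concerns the interval problem that its own dynamic program solves, and we do not rely on it.

For linear splines whose knots may be placed anywhere, Imai and Iri \cite{ii} gave an exact linear-time algorithm. The closest complexity results are those of Kostitsyna, L\"offler, Polishchuk and Staals \cite{klps}, who prove NP-hardness and give approximation schemes for minimum-link paths that bend on the boundary of a polygon with holes or on a terrain. Like them, we use a number problem for hardness and short enumerated blocks for approximation. The new difficulty is to join blocks smoothly, using only the original knots and no additional error.

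\subsection{Local-to-Global Spline Approximation}

Quasi-interpolants \cite{deboor,schumaker} bound the error of spline approximation by local polynomial errors, multiplied by a constant that depends on $d$. At a prescribed tolerance we need that constant to be one. The closest lossless result is Beatson's blending lemma \cite{beatson}: across $2d^2$ knot intervals, two polynomials can be joined by a spline that stays between them. Theorem~\ref{thm:local} sharpens both statements. It also allows the local approximants to be splines, which our algorithm requires.

Two ingredients of the proof have classical origins. Lemma~\ref{lem:circuit}(a,b) is a dual form of the alternation theory of Rice \cite{rice} and Schumaker \cite{schumaker68}. Lemma~\ref{lem:split} adapts to splines the recurrence for generalized divided differences \cite{muhlbach}.

\section{Dual Characterization of Spline Spaces}

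\subsection{Circuits}

When no spline meets a tolerance, the failure is witnessed by a linear relation among point values. We first describe the minimal relations.

\begin{definition}[Circuit]
An \textbf{annihilator} of $Y$ is a finitely supported function $\mu:\mathbb{R}\to\mathbb{R}$ such that $\mu[g]:=\sum_x\mu(x)g(x)=0$ for all $g\in S(Y)$. A \textbf{circuit} of $Y$ is a nonzero annihilator whose support is minimal under inclusion.
\end{definition}

By minimality, every annihilator supported within the support of a circuit is a multiple of that circuit.

\begin{lemma}[Circuit Structure]\label{lem:circuit}
Let $\mu$ be a circuit of $Y$ with support $x_0<\dots<x_m$, and write $Y(i,j)=|Y\cap(x_i,x_j)|$. Then:
\begin{itemize}
\item[(a)] $m=d+1+Y(0,m)$, and $j-i\le d+Y(i,j)$ for all pairs $i\le j$ other than $(0,m)$;
\item[(b)] the values $\mu(x_0),\dots,\mu(x_m)$ alternate in sign;
\item[(c)] $j-i\le d-1+Y(i,j)$ whenever $0<i<j<m$;
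\item[(d)] $Y(i,j)\le j-i+d-1$ whenever $i<j$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) On $[x_i,x_j]$ the space $S(Y)$ has dimension at most $d+1+Y(i,j)$. If $j-i>d+Y(i,j)$, then $x_i,\dots,x_j$ support a nonzero annihilator, and minimality forces $(i,j)=(0,m)$.

Suppose that $j-i\le d+Y(i,j)$ held for $(0,m)$ as well. We have $m>d$, since polynomials interpolate at any $d+1$ points. Consider the intervals $(x_i,x_{i+d+1})$ for $0\le i<m-d$. Each component of a union of some of them has the form $(x_i,x_{j+d+1})$. It consists of at most $j-i+1$ of the intervals and contains at least $j-i+1$ knots. By Hall's theorem we can choose distinct knots, one in each interval. Both endpoints of the intervals increase with $i$, so the chosen knots can be sorted. Fact~\ref{fact:sw} now shows that $S(Y)$ interpolates arbitrary data on $\supp\mu$, a contradiction. Hence $m\ge d+1+Y(0,m)$. The pair $(0,m-1)$ gives the reverse inequality.

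(b) Evaluate the basis of $S(Y\cap(x_0,x_m))$ at $x_0,\dots,x_m$. By (a) this gives an $(m+1)\times m$ matrix, and its left kernel is spanned by $\mu$. Thus $\mu(x_i)$ is proportional to $(-1)^i$ times the minor omitting row $i$. These minors are nonnegative by Fact~\ref{fact:sw}.

(c) Add $j\le d+Y(0,j)$ and $m-i\le d+Y(i,m)$. Then use $Y(0,j)+Y(i,m)=Y(0,m)+Y(i,j)$ and the value of $m$.

(d) By (a) for the pairs $(0,i)$ and $(j,m)$,
\[
Y(i,j)\le Y(0,m)-Y(0,i)-Y(j,m)\le(m-d-1)-(i-d)-(m-j-d)=j-i+d-1.\qedhere
\]
\end{proof}

\subsection{Circuits under Knot Deletion}

Deleting a knot splits a circuit without any cancellation. This is why our local tests will lose nothing.

\begin{lemma}[Splitting]\label{lem:split}
Let $\mu$ be a circuit of $Y$ and let $z\in Y$. Then $\mu$ is a sum of at most two circuits of $Y'=Y\setminus\{z\}$. The support of each consists of consecutive points of $\supp\mu$, and each has the same sign as $\mu$ there.
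\end{lemma}

\begin{proof}
Use the notation of Lemma~\ref{lem:circuit}. If $z\notin(x_0,x_m)$, then $S(Y)$ and $S(Y')$ agree on $[x_0,x_m]$, and $\mu$ is itself a circuit of $Y'$.

Otherwise let $A$ be the space of annihilators of $Y'$ supported within $\supp\mu$. Counting dimensions with (a) gives $\dim A\ge2$. One further linear condition cuts $A$ down to the multiples of $\mu$, so $\dim A=2$. Since $\mu(x_m)\ne0$, the members of $A$ vanishing at $x_m$ form a line. A generator $\nu$ of this line is a circuit of $Y'$.

Let $x_i$ and $x_j$ be the extreme points of $\supp\nu$, so that $i<j<m$. Applying (a) first to $\nu$ and then to $\mu$ gives
\[
|\supp\nu|=d+2+Y'(i,j)\ge d+1+Y(i,j)\ge j-i+1\ge|\supp\nu|.
\]
Hence $\supp\nu=\{x_i,\dots,x_j\}$ and $j-i=d+Y(i,j)$. By (c), $i=0$. Symmetrically, $A$ contains a circuit $\nu'$ with support $\{x_{i'},\dots,x_m\}$, where $i'>0$.

The two circuits span $A$, so after rescaling $\mu=\nu+\nu'$. Then $\nu(x_0)=\mu(x_0)$ and $\nu'(x_m)=\mu(x_m)$. All three circuits alternate by (b), so the signs agree throughout.
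\end{proof}

\section{Theory of Smooth KAN Compression}

\subsection{Formal Problem Statement}

As in the algorithm of \cite{zhang}, the retained knots are chosen among the original ones.

\begin{problem}[Optimal Smooth Compression]\label{prob}
Given knots $T=\{t_1<\dots<t_n\}\subset(a,b)$, a spline $s\in S(T)$ and $\epsilon>0$, find
\[
\OPT(s,\epsilon)=\min\{|K|:K\subseteq T,\ E(s,K)\le\epsilon\}.
\]
\end{problem}

All data are rational and written in binary. For $d\ge2$ the error $E(s,K)$ can be irrational, so we allow algorithms a numerical accuracy $\eta$, as is usual in convex optimization.

\begin{definition}[Approximation Scheme]
An \textbf{approximation scheme} receives an instance, an accuracy $\eta>0$ and a parameter $\delta\in(0,1]$. It returns a spline with at most $(1+\delta)\OPT(s,\epsilon)$ knots from $T$ and error at most $\epsilon+\eta$. The input length $N$ includes the binary encoding of $\eta$, so $\eta$ may be exponentially small.
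\end{definition}

\subsection{Computational Complexity Analysis}

Requiring even continuity changes the complexity of the problem.

\begin{theorem}[Hardness for One Spline]\label{thm:hard}
For every fixed $d\ge1$, Problem~\ref{prob} is NP-hard. Unless the Exponential Time Hypothesis (ETH) fails, no approximation scheme runs in time $F(\delta)N^{o(1/\delta)}$, for any function $F$.
\end{theorem}

\begin{proof}
We reduce from the following problem. Given sets of integers $A_1,\dots,A_k$, each containing $0$, and an integer $\tau$, decide whether $\sum_j\alpha_j=\tau$ for some $\alpha\in\prod_jA_j$. With two-element sets this is Subset Sum. We construct in polynomial time an instance such that
\begin{equation}\label{eq:gap}
\text{yes}\ \Longrightarrow\ \OPT(s,\epsilon)\le k,
\qquad
\text{no}\ \Longrightarrow\ \OPT(s,\epsilon+\eta)>k.
\end{equation}
The position of the $j$-th retained knot will encode $\alpha_j$, and one annihilator will add these numbers.

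\emph{The annihilator.} Put $m=k+d+1$, $x_i=2i$ for $0\le i\le m$, $c_j=2j+1$ for $1\le j\le k$, and $[a,b]=[-1,2m+1]$. By Fact~\ref{fact:sw}, splines with knots $c_1,\dots,c_k$ interpolate uniquely at $x_1,\dots,x_m$. Hence they have a rational annihilator $\mu$ supported within $\{x_0,\dots,x_m\}$, with $\mu(x_0)\ne0$ and $\sum_i|\mu(x_i)|=1$. Let
\[
M(t)=\sum_i\mu(x_i)(x_i-t)_+^d,\qquad w_j=M'(c_j).
\]
Then $M(c_j)=0$. Moreover $w_j\ne0$, for otherwise $\mu$ would annihilate the spline space with $c_j$ doubled. The $i$-th knot of that space is $2i\pm1$, which lies in $(x_{i-1},x_{i+d})$, so by Fact~\ref{fact:sw} it interpolates arbitrary data at $x_0,\dots,x_m$.

\emph{Estimates.} Let $N_0$ be the length of the number instance. Put $\rho=2^{-N_0^C}$ and $\theta=\rho^2$, where $C$ is a large constant. In the estimates below, $O(\cdot)$ hides factors $2^{\mathrm{poly}(N_0)}$, with a polynomial independent of $C$. By Cramer's rule, $1/\mu(x_0)$, $1/w_j$ and the inverse of the interpolation matrix at $x_1,\dots,x_m$ are all $O(1)$. For $\alpha\in\prod_jA_j$ define
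\[
\kappa_j=c_j+\theta\alpha_j/w_j,\quad K_\alpha=\{\kappa_1,\dots,\kappa_k\},\quad
G=\sum_j(x-c_j)_+^d,\quad D_\alpha=\sum_j(x-\kappa_j)_+^d-G.
\]
Let $U_i=[x_i-\theta,x_i+2\theta]$. These intervals stay at distance at least $1/2$ from all $c_j$ and $\kappa_j$. Taylor expansion gives
\begin{equation}\label{eq:D}
\|D_\alpha\|_\infty=O(\theta),\qquad D_\alpha'=O(\theta)\text{ on }U_i,\qquad
\mu[D_\alpha]=\sum_jM(\kappa_j)=\theta\sum_j\alpha_j+O(\theta^2).
\end{equation}
Moving the knots from $c_j$ to $\kappa_j$ changes the interpolation matrix by $O(\theta)$, so its inverse remains $O(1)$. Thus, if $h\in S(K_\alpha)$ and $|h(x_i)|\le\beta$ for $1\le i\le m$, the coefficients of $h$ in the basis \eqref{eq:basis} are $O(\beta)$. Since $M(\kappa_j)=O(\theta)$, we obtain
\begin{equation}\label{eq:h}
\|h\|_\infty=O(\beta),\qquad h'=O(\beta)\text{ on }U_i,\qquad\mu[h]=O(\beta\theta).
\end{equation}

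\emph{The instance.} Rescale $B$ to a spline $\varphi$ with support $[-\frac13,\frac13]$ and $0\le\varphi\le\varphi(0)=1$. Put $y_i=\theta\tau\sgn\mu(x_i)$, so that $\sum_i\mu(x_i)y_i=\theta\tau$ and $|y_i|\le\rho$. Define
\[
s(x)=G(x)+\sum_{i=0}^m\Big[(y_i+\rho)\,\varphi\Big(\frac{x-x_i}{\theta}\Big)+(y_i-\rho)\,\varphi\Big(\frac{x-x_i}{\theta}-1\Big)\Big].
\]
Let $T$ consist of the knots of these bumps and all possible positions $\kappa_j$. These include $c_j$, because $0\in A_j$. Set $\epsilon=\rho+\theta/4$ and $\eta=\theta/4$. On $U_i$ we have $|s-G-y_i|\le\rho$, and outside these intervals $s=G$.

\emph{From a sum to a compression.} Suppose $\sum_j\alpha_j=\tau$. Choose $h\in S(K_\alpha)$ so that $v=D_\alpha+h$ satisfies $v(x_i)=y_i$ for $1\le i\le m$. By \eqref{eq:D} and \eqref{eq:h} with $\beta=O(\theta)$, we have $\mu[v]=\theta\tau+O(\theta^2)$, and hence $v(x_0)=y_0+O(\theta^2)$. The same estimates give $v=y_i+O(\theta^2)$ on every $U_i$, and $\|v\|_\infty=O(\theta)\le\rho$. So $G+v\in S(K_\alpha)$ has error at most $\rho+O(\theta^2)\le\epsilon$.

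\emph{From a compression to a sum.} Suppose $g$ has at most $k$ knots from $T$ and $\|s-g\|_\infty\le\rho+\theta/2$. Then $v=g-G$ satisfies $\|v\|_\infty\le4\rho$. On $[-\frac12,\frac12]$, the distance from $x_+^d$ to the polynomials of degree at most $d$ is a positive constant. So $g$ has a knot in each interval $(c_j-\frac12,c_j+\frac12)$, and its knot set is $K_\alpha$ for some $\alpha$. Hence $v=D_\alpha+h$ with $h\in S(K_\alpha)$, and \eqref{eq:h} applies with $\beta=O(\rho)$.

The error bound at the peaks of the bumps gives $v(x_i)\ge y_i-\theta/2$ and $v(x_i+\theta)\le y_i+\theta/2$. Since $v'=O(\rho)$ on $U_i$, it follows that $|v(x_i)-y_i|\le\theta/2+O(\rho\theta)$. Therefore
\[
|\mu[v]-\theta\tau|\le\theta/2+O(\rho\theta),\qquad\text{while}\qquad\mu[v]=\theta\sum_j\alpha_j+O(\rho\theta).
\]
So $|\sum_j\alpha_j-\tau|<1$, and the two integers are equal. This proves \eqref{eq:gap} and NP-hardness.

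\emph{Running time.} We use the standard splitting argument (compare \cite{pw}). By sparsification \cite{ipz} and the textbook reduction from 3-SAT, ETH gives $\sigma>0$ such that Subset Sum on $q$ integers, each with a number of bits linear in $q$, cannot be solved in time $2^{\sigma q}$. Divide the integers into $k$ nearly equal groups, and let $A_j$ list the subset sums of group $j$. Then $N_0\le2^{q/k}\mathrm{poly}(q)$, and $N$ is bounded by a polynomial in $N_0$ that does not depend on $k$. By \eqref{eq:gap}, a scheme with $\delta=1/(k+1)$ decides the instance. For a sufficiently large constant $k$, time $F(\delta)N^{o(1/\delta)}$ is eventually below $2^{\sigma q}$.
\end{proof}

\subsection{Theory of Overlapping Region Merging}

We now show that local tests are valid once they overlap enough. Given functions $\ell\le u$ on $[a,b]$, say that $g$ is \emph{admissible on} $J$ if $\ell\le g\le u$ on $J$.

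\begin{theorem}[Overlap Theorem]\label{thm:local}
Let $K$ and $Z$ be disjoint finite subsets of $(a,b)$. Suppose that, on every closed interval $J\subseteq[a,b]$ with at most $2d$ points of $Z$ in its interior, some member of $S(K)$ is admissible. Then some member of $S(K\cup Z)$ is admissible on $[a,b]$.
\end{theorem}

\begin{proof}
Put $Y=K\cup Z$. For $\mu$ with finite support in $[a,b]$ define
\[
\Phi(\mu)=\sum_x\min\{\mu(x)\ell(x),\ \mu(x)u(x)\}.
\]
If $g$ is admissible on $\supp\mu$, then $\Phi(\mu)\le\mu[g]$. Also, $\Phi$ is additive on summands that never have opposite signs.

Suppose that no member of $S(Y)$ is admissible on $[a,b]$. The constraints at a set of interpolation sites define a compact subset of $S(Y)$, and every other constraint is closed. Hence the constraints at some finite set of points are already inconsistent. Separating the box of allowed values from the subspace of spline values gives an annihilator $\mu_0$ of $Y$ with $\Phi(\mu_0)>0$.

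Consider the annihilators $\mu$ supported within $\supp\mu_0$ that satisfy $\mu\mu_0\ge0$ and $\sum_x|\mu(x)|=1$. They form a polytope on which $\Phi$ is linear, so some vertex $\mu$ has $\Phi(\mu)>0$. This vertex is a circuit: a second, independent annihilator within its support would let us move $\mu$ in two opposite directions inside the polytope. Let $x_0<\dots<x_m$ be its support.

Delete the points of $Z$ one at a time. At each step apply Lemma~\ref{lem:split} and keep a summand on which $\Phi$ is positive. We end with a circuit $\nu$ of $K$ such that $\Phi(\nu)>0$ and $\supp\nu=\{x_i,\dots,x_j\}$. Lemma~\ref{lem:circuit}(a) for $\nu$ gives $j-i=d+1+K(i,j)$. Lemma~\ref{lem:circuit}(d) for $\mu$ then gives
\[
K(i,j)+Z(i,j)\le j-i+d-1=K(i,j)+2d.
\]
So $Z(i,j)\le2d$, and some $g\in S(K)$ is admissible on $[x_i,x_j]$. But then $\Phi(\nu)\le\nu[g]=0$, a contradiction.
\end{proof}

The first consequence is the smooth counterpart of the knot elimination condition in \cite{zhang}.

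\begin{corollary}[Smooth Knot Elimination]\label{cor:merge}
Let $Z=\{z_1<\dots<z_p\}\subset(a,b)$. Put $z_i=a$ for $i\le0$ and $z_i=b$ for $i>p$. Every continuous $f$ satisfies
\[
E(f,Z)\le\max_{0\le i\le p}E_{[z_i,\,z_{i+2d+1}]}(f,\emptyset).
\]
\end{corollary}

\begin{proof}
Call the right side $\epsilon$, and apply Theorem~\ref{thm:local} with $K=\emptyset$, $\ell=f-\epsilon$ and $u=f+\epsilon$.
\end{proof}

\begin{corollary}[Optimal Blending]\label{cor:blend}
Let $g_1,g_2\in S(K)$, and let $Z=\{z_0<\dots<z_{2d}\}$ be disjoint from $K$. Some $g\in S(K\cup Z)$ equals $g_1$ to the left of $z_0$, equals $g_2$ to the right of $z_{2d}$, and lies between $g_1$ and $g_2$ everywhere.
\end{corollary}

\begin{proof}
Take $(a,b)\supset K\cup Z$. Let $\ell=u=g_1$ on $[a,z_0)$ and $\ell=u=g_2$ on $(z_{2d},b]$. On $[z_0,z_{2d}]$ let $\ell=\min(g_1,g_2)$ and $u=\max(g_1,g_2)$. Every interval in Theorem~\ref{thm:local} lies in $[a,z_{2d}]$, where $g_1$ is admissible, or in $[z_0,b]$, where $g_2$ is admissible.
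\end{proof}

Neither corollary holds with one knot fewer, wherever the knots are placed.

\begin{theorem}[Sharpness of the Overlap]\label{thm:sharp}
Let $Z=\{z_1<\dots<z_{2d}\}\subset(a,b)$. There are two polynomials of degree at most $d$ that no member of $S(Z)$ blends in the sense of Corollary~\ref{cor:blend}. There are also $T\supseteq Z$, $s\in S(T)$ and $\epsilon>0$ such that both windows of $2d$ regions pass the polynomial test, yet compression to $Z$ fails:
\[
\max\big\{E_{[a,z_{2d}]}(s,\emptyset),\ E_{[z_1,b]}(s,\emptyset)\big\}\le\epsilon<E(s,Z).
\]
\end{theorem}

\begin{proof}
Choose increasing points $x_0,\dots,x_d\in(a,z_1)$, then $x_{d+1},\dots,x_{2d}\in(z_d,z_{d+1})$, then $x_{2d+1},\dots,x_{3d+1}\in(z_{2d},b)$. Let $q\ne0$ be a polynomial of degree $d$ that vanishes at the $d$ middle points and satisfies $|q|\le1$ on $[a,b]$. Put $y_i=0$ for $i\le2d$ and $y_i=q(x_i)$ otherwise.

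No $h\in S(Z)$ has $h(x_i)=y_i$ for all $i$. Indeed, Fact~\ref{fact:sw} with sites $x_0,\dots,x_{2d}$ and knots $z_1,\dots,z_d$ would give $h=0$ on $[a,z_{d+1}]$. Symmetrically, $h=q$ on $[z_d,b]$, and these conclusions conflict. A blend of $0$ and $q$ would interpolate the $y_i$, so the first claim follows.

It also follows that some annihilator $\mu$ of $Z$, supported within these points, has $\sum_i\mu(x_i)y_i>0$. Choose a continuous $f$ with
\[
f(x_i)=y_i+\sgn\mu(x_i),\qquad |f|\le1\text{ on }[a,z_{2d}],\qquad|f-q|\le1\text{ on }[z_1,b].
\]
To obtain one, take any continuous function that has these values at the $x_i$ and vanishes at $z_1$ and $z_{2d}$, and clip it to the range allowed by the inequalities. That range always contains $0$, contains the prescribed value at each $x_i$, and varies continuously away from $z_1$ and $z_{2d}$.

Now $\mu[f]>\sum_i|\mu(x_i)|$, so $E(f,Z)=1+3\beta$ for some $\beta>0$. Take a spline $s$ on a fine grid $T\supseteq Z$ with $\|s-f\|_\infty\le\beta$, and put $\epsilon=1+\beta$.
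\end{proof}

\section{Approximately Optimal Smooth Compression Algorithms}

\subsection{An Approximation Scheme for Univariate Splines}

By Theorem~\ref{thm:local}, retaining $2d+1$ spare knots lets us treat the problems on their two sides separately. Our dynamic program chooses where to put them. Write $t_0=a$ and $t_{n+1}=b$.

\begin{definition}[Seam Graph]
Fix an integer $p\ge1$. A \textbf{seam} is a pair $(W,Z)$, where $W$ is a run of consecutive knots of $T$ and $Z\subseteq W$ has $2d+1$ elements. The nodes of the \textbf{seam graph} are the seams, a source $(\{t_0\},\emptyset)$, and sinks $(\{t_i,\dots,t_{n+1}\},\emptyset)$ for $1\le i\le n+1$.

If $\max W<\min W'$, there is an arc from $(W,Z)$ to $(W',Z')$ for each $P\subseteq T\cap(\max W,\min W')$ with $|P|\le p$. Its \textbf{cost} is $|P|+|W'\cap T|$, and its \textbf{error} is
\[
E_{[\min W,\,\max W']}\big(s,\ (W\setminus Z)\cup P\cup(W'\setminus Z')\big).
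\]
A path \textbf{retains} the knots of $T$ that lie in any of its sets $W$ or $P$.
\end{definition}

The cost of a path from the source is exactly the number of knots that it retains.

\begin{algorithm}[ht]
\caption{Smooth Compression of One Spline}\label{alg}
\begin{algorithmic}[1]
\Require Spline $s\in S(T)$, target size $k$, block size $p$, accuracy $\eta$
\Ensure A smooth spline with at most $(1+(2d+1)/p)k$ knots from $T$
\State For each arc $A$, compute $\mathrm{err}(A)$ exceeding its error by between $0$ and $\eta/2$
\State Set $dp[v,c]\gets\infty$ for all nodes $v$ and $0\le c\le n$; set $dp[\mathrm{source},0]\gets0$
\For{each arc $A:v\to v'$ in topological order, and each $c\le n-\mathrm{cost}(A)$}
\State $c'\gets c+\mathrm{cost}(A)$
\State $dp[v',c']\gets\min\{dp[v',c'],\ \max\{dp[v,c],\mathrm{err}(A)\}\}$
\EndFor
\State Minimize $dp[v,c]$ over sinks $v$ and $c\le(1+(2d+1)/p)k$, and recover the retained set $K$
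\State \Return $g\in S(K)$ with $\|s-g\|_\infty\le E(s,K)+\eta/2$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Approximation Guarantee]\label{thm:ptas}
The output of Algorithm~\ref{alg} has error at most $\min_{K^*\subseteq T,\,|K^*|\le k}E(s,K^*)+\eta$. Consequently, for every fixed $d\ge1$, Problem~\ref{prob} has an approximation scheme with running time $N^{O(1/\delta)}$. For $d=1$ one may take $\eta=0$.
\end{theorem}

\begin{proof}
\emph{Every path gives a compression.} Suppose that a path from the source to a sink retains $K$, and that all its arcs have error at most $\epsilon'$. Let $\bar Z$ be the union of its sets $Z$. Consider a closed interval $J$ with at most $2d$ points of $\bar Z$ in its interior.

Let $(W,Z)$ be the last node before the sink with $\min W\le\min J$, and let $(W',Z')$ be its successor. Then $\max W'\ge\max J$. This is clear if the successor is the sink, and otherwise its failure would put all $2d+1$ points of $Z'$ in the interior of $J$. The arc between these nodes therefore supplies a member of $S(K\setminus\bar Z)$ that is within $\epsilon'$ of $s$ on $J$. Theorem~\ref{thm:local}, applied to $K\setminus\bar Z$ and $\bar Z$, gives $E(s,K)\le\epsilon'$.

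\emph{Every compression gives a path.} Let $K^*\subseteq T$, and build a path from the source as follows. If fewer than $p$ knots of $K^*$ lie beyond the current node, let $P$ consist of them and move to the sink $(\{t_{n+1}\},\emptyset)$. Otherwise let $P$ consist of the next $p$ knots of $K^*$. Start $W'$ at the grid point following $\max P$, and extend it until it contains $2d+1$ points of $T\setminus K^*$, which form $Z'$. If the grid ends first, let $W'$ run through $t_{n+1}$ and use the corresponding sink.

The knot set of each arc contains every point of $K^*$ in the interval of that arc. So every arc has error at most $E(s,K^*)$. The path retains at most $2d+1$ knots outside $K^*$ for each set $P$ of size $p$. Its cost is thus at most $(1+(2d+1)/p)|K^*|$. Together, the two parts prove the error bound.

\emph{Running time.} There are $O(n^{2d+3})$ nodes and $O(n^{p+4d+6})$ arcs. Each fit minimizes a convex function of at most $n+d+1$ coefficients. Root isolation evaluates this function to any accuracy, and interpolation at rational sites bounds the coefficients of a minimizer by $2^{\mathrm{poly}(N)}$. The ellipsoid method \cite{gls} therefore performs each fit to accuracy $\eta/2$ in polynomial time. For $d=1$ the error is attained at grid points, so each fit is a linear program and can be solved exactly.

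To obtain the scheme, take $p=\lceil(2d+1)/\delta\rceil$ and run the algorithm with accuracy $\eta/2$ for $k=0,1,\dots,n$. Bound the error of each output from above to within $\eta/2$, and stop when the bound is at most $\epsilon+\eta$. This happens no later than $k=\OPT(s,\epsilon)$.
\end{proof}

The accuracy $\eta$ enters only through the convex fits. If exact fits are available as a subroutine, the tolerance $\epsilon$ is met exactly in every degree.

\subsection{Approximate Compression for a KAN Layer}

For a layer whose inputs range over a box, the error budget can be optimized together with the knots.

\begin{corollary}[Layer Compression]
Consider minimizing the total number of retained knots in a KAN layer, subject to error at most $\epsilon$ in every output on a box. This problem has an approximation scheme with running time $N^{O(1/\delta)}$, for arbitrary input and output widths.
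\end{corollary}

\begin{proof}
Different outputs use different edges, so consider one output $\sum_{i=1}^qs_i(x_i)$. Let $g_i\in S(K_i)$ be any replacements, and write $\osc f=\max f-\min f$. The inputs vary independently and $S(K_i)$ contains the constants, so
\[
\Big\|\sum_i(s_i-g_i)\Big\|_\infty\ge\frac12\sum_i\osc(s_i-g_i)\ge\sum_iE(s_i,K_i).
\]
Run Algorithm~\ref{alg} with $p=\lceil(2d+1)/\delta\rceil$ and accuracy $\eta/(2q)$, for every edge and every target size. Bound each resulting error from above to within $\eta/(2q)$. A knapsack table indexed by $\sum_ik_i$ finds target sizes $k_i$ of least sum whose error bounds total at most $\epsilon+\eta$. By the displayed inequality, the sizes of an optimal compression qualify. The chosen splines thus have at most $1+\delta$ times the optimal number of knots, and the triangle inequality bounds their combined error.
\end{proof}

\subsection{Optimality Gap Analysis}

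One might hope to avoid the seam graph by smoothing the output of the dynamic program of \cite{zhang} with a few extra knots per break. This is impossible, even for cubic splines on a uniform grid.

\begin{theorem}[Linear Gap]\label{thm:gap}
For all $d\ge2$ and $L\ge1$ there is a spline $s$ on a uniform grid of $2L+d$ intervals for which, at tolerance $1$, discontinuous region merging retains at most $d+1$ knots, whereas
\[
\OPT(s,1)\ge\lfloor L/(d+2)\rfloor.
\]
\end{theorem}

\begin{proof}
With the notation of Fact~\ref{fact:euler}, define on $\mathbb{R}$
\[
s=e-2\gamma\sum_{j\ge0}(-1)^jB(\cdot-j).
\]
Then $s=e$ for $x\le-\frac{d+1}2$, and $s=-e$ for $x\ge\frac{d-1}2$. Let the domain consist of the $d$ grid intervals between these two points and $L$ further intervals on each side. Using the zero polynomial on both sides and $s$ itself in the middle gives error at most $1$ with $d+1$ knots.

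Suppose that a smooth compression $g$ has error at most $1$ and fewer than $\lfloor L/(d+2)\rfloor$ knots. On each side, $g$ is then a single polynomial on some $d+2$ consecutive grid intervals. These contain $d+2$ consecutive integers, at which $s$ alternates between $1$ and $-1$. So $g$ weakly alternates in sign there. Its difference of order $d+1$ vanishes and is a sum of terms of one sign. Hence all $d+2$ values are zero, and $g$ vanishes on both stretches.

Redefine $g$ to be zero beyond the two stretches, out to infinity. It is now a finite combination of the translates $B(\cdot-j)$, and $|s-g|\le1$ on $\mathbb{R}$. Write $v=e-s+g=\sum_jb_jB(\cdot-j)$. The $b_j$ are bounded and vanish for sufficiently negative $j$. At every integer $i$,
\[
(-1)^iv(i)=1-(-1)^i(s-g)(i)\ge0,
\]
and this quantity equals $2$ for large $i$. With $\lambda\in(-1,0)$ from Fact~\ref{fact:euler}, absolute convergence gives
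\[
0<\sum_i\lambda^iv(i)=\Big(\sum_jb_j\lambda^j\Big)\Big(\sum_iB(i)\lambda^i\Big)=0,
\]
a contradiction.
\end{proof}

Retaining every knot is always feasible, so the order of this gap is the largest possible.

\section{Conclusion and Future Work}

We have determined how far the univariate guarantee of PolyKAN extends to smooth splines. Region merging certifies a smooth compression once its tests span $2d+1$ regions, and this number is exact. The resulting algorithm comes within any factor $1+\delta$ of the optimum. Exact optimality is NP-hard, and under ETH the exponent must grow linearly in $1/\delta$.

Our hardness reduction uses exponentially close knots. The approximation scheme and the linear gap both apply to uniform grids, but the complexity of exact compression on such grids remains open. Another question is whether a lossless overlap theorem holds for tensor-product splines.

\end{document}
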